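# Buffer Occupancy of Triggered Packet Streams: The Exact Worst-Case Decay Rate under Light-Tailed Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\mathrm{M^T/G/1}$ queue, each Poisson arrival triggers a second arrival after an independent delay. Rahnamania, Mandjes and Ashtiani showed that, for every delay law, the workload and the system times are stochastically dominated by those of the batch queue, in which the delay is zero. We show that this bound does not extend to the number of customers in the system, and we determine how far it fails on the exponential scale. Throughout, service is first-come-first-served and the service times satisfy Cramér's condition.

We give an explicit formula for the decay rate of the stationary queue-length tail, maximized at each level over all delay laws. This rate is smaller than the batch rate exactly when an explicit constant $G$ is positive. For a fixed delay law with finite mean $\mu$, the ratio of the tail to the batch tail lies asymptotically between constant multiples of $e^{G\mu}/(1+\mu)$ and $e^{G\mu}$. The worst-case rate also governs the loss in a large finite packet buffer. Finally, for messages of $k$ packets, we characterize the supremum $R_k$ of the ratio of the batch rate to the worst-case rate, and we prove that $1.3<R_2\le 4/3$ and $2-2/k\le R_k\le 2$.

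**Keywords:** Queueing theory; Triggered-arrival queues; Queue length; Large deviations; Buffer dimensioning

## 1. Introduction

A network device often sends a packet and, some time later, a follow-up that does not wait for feedback. A data frame followed by a short status report is one example. The $\mathrm{M^T/G/1}$ queue [1, 2] models a link shared by many such devices. Primary customers form a Poisson stream, and each is followed by one secondary customer after a random *triggering delay* $Y$.

The law of $Y$ depends on the inner workings of the devices and may be unknown, so guarantees that hold for all delay laws are valuable. Rahnamania, Mandjes and Ashtiani [1] proved such a guarantee for the stationary workload $V_{\mathrm M}$:
$$
V_{\mathrm L}\le_{\mathrm{st}}V_{\mathrm M}\le_{\mathrm{st}}V_{\mathrm U}. \tag{1}
$$
Here L refers to the queue with two independent Poisson streams, and U to the batch queue with $Y=0$. They obtained the same ordering for the system times of both classes.

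Many buffers, however, limit the *number* of packets that they hold. The relevant quantity is then the stationary queue length $N_{\mathrm M}$, which [1] does not treat. Little's law and the system-time bounds give $\mathbb E N_{\mathrm L}\le\mathbb E N_{\mathrm M}\le\mathbb E N_{\mathrm U}$. It is therefore natural to expect that the batch queue also bounds the tail of $N_{\mathrm M}$.

Existing tools do not settle this question. The distributional form of Little's law [3] requires a customer's system time to be independent of later arrivals. That fails here, because the primaries that cause a long wait also trigger later arrivals. The matrix-analytic method of [2] computes workloads and system times, and it is restricted to exponential delays.

Large deviations theory is closer to our purpose. Glynn and Whitt [4] found decay rates for general stationary queues. Duffy and Sullivan [5] treated the number of waiting messages when sizes are independent of arrival times, and Duffy and Malone [6] allowed several dependent sources. We borrow from this literature the picture of a long queue as a period in which work accumulates, followed by a period in which customers accumulate behind that work. These results, like those for Poisson cluster processes in [7], are logarithmic asymptotics for one fixed input. As we shall see, a fixed delay law is invisible at that precision, although its effect on the tail is exponential in its mean.

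This paper shows that the batch queue can underestimate the tail by an exponential factor, and it identifies the correct worst case. Let $\lambda$ be the primary arrival rate, let $a$ and $b$ be the moment generating functions of the primary and secondary service times, and let $\gamma$ be the decay rate of $V_{\mathrm U}$. Under Cramér's condition (Assumption 1), we prove that
$$
\lim_{n\to\infty}\frac1n\log\sup_Y\mathbb P(N_{\mathrm M}\ge n)=-\log z_*,\qquad
z_*=\max_{0\le\theta\le\gamma}\min\left\{\sqrt{1+\frac\theta\lambda},\ \frac{3+2\theta/\lambda-b(\theta)}{1+a(\theta)}\right\}. \tag{2}
$$
The first entry of the minimum alone gives the batch value $z_{\mathrm U}=\sqrt{1+\gamma/\lambda}$. The second reflects a route to overflow that the batch queue lacks. A surge of primaries creates a backlog, and the secondaries of the same surge then queue behind it. One rare event thus supplies both periods. Table 1 places the result among earlier work.

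**Table 1.** Earlier work and the present results.

| Reference | Input | Quantity | Result |
|---|---|---|---|
| [2] | Triggered, exponential delay | Workload, system time | Matrix-analytic method |
| [1] | Triggered, general delay | Workload, system time | Batch queue is the worst case |
| [5, 6] | One fixed stationary input | Queue length | Decay rate |
| This work | Triggered, general delay, Cramér's condition | Queue length, packet loss | Worst-case decay rate and dependence on the mean delay |

Our contributions, all under Assumption 1, are the following.

- *Worst-case decay rate.* We prove (2) and show that constant delays proportional to $n$ attain it. We have $z_*<z_{\mathrm U}$ exactly when an explicit constant $G$ is positive (Theorem 5). The same rate governs finite-buffer loss (Corollary 7).
- *Fixed delays.* For any delay law with finite mean $\mu$, we determine the asymptotic ratio of the tail to the batch tail within a factor of order $1+\mu$ (Theorem 6). If $G>0$, every delay law with a sufficiently large mean violates the batch bound at all large levels.
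- *A criterion in terms of packet sizes.* For independent service times, $G>0$ regardless of the load if the primary stochastically dominates $2+\sqrt5$ times the secondary. This constant is best possible (Corollary 8).
- *The largest possible error.* For messages of $k$ packets, we characterize the supremum of the ratio between the two decay rates. It lies in $(1.3,\,4/3]$ for $k=2$, never exceeds $2$, and tends to $2$ as $k\to\infty$ (Theorem 9).

Section 2 sets up the model. Section 3 reduces the queue length to the input in two adjacent windows, and Section 4 derives the main results. Section 5 evaluates the formulas, and Section 6 concludes. The longer proofs are in the appendices.

## 2. System Model

### 2.1. Arrival Process and Queue Dynamics

A server works at unit speed in first-come-first-served order. Its buffer is infinite except in Section 4.4. Traffic consists of *messages* of $k\ge2$ customers.

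- *Primary customers* arrive according to a Poisson process of rate $\lambda$ on $\mathbb R$. A generic primary has service time $X_{\mathrm P}$.
- *Secondary customers* follow each primary, $k-1$ of them, after nonnegative delays with finite means. Their total service time is $X_{\mathrm S}$.

Messages carry i.i.d. marks, and the vector of delays is independent of the vector of service times. Any dependence within either vector is allowed. Ties are broken in a fixed order, with the primary first. The $\mathrm{M^T/G/1}$ queue is the case $k=2$, and larger $k$ is needed only for Theorem 9.

Service times are nonnegative, and a customer of size zero still waits its turn. Such customers simplify the extremal examples but are not essential (Remark 1). We write $\sup_Y$ for the supremum over all delay laws, with $\lambda$ and the service law fixed. Put
$$
a(\theta)=\mathbb E e^{\theta X_{\mathrm P}},\qquad b(\theta)=\mathbb E e^{\theta X_{\mathrm S}},\qquad M(\theta)=\mathbb E e^{\theta(X_{\mathrm P}+X_{\mathrm S})}.
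$$

**Assumption 1** (Cramér's condition). The equation $\lambda(M(\gamma)-1)=\gamma$ has a root $\gamma>0$, and $M$ is finite in a neighborhood of $\gamma$.

This assumption is in force throughout. It implies that the load $\rho=\lambda\mathbb E[X_{\mathrm P}+X_{\mathrm S}]$ lies in $(0,1)$. It holds at every such load for bounded service times and for independent phase-type service times. The input is stationary and ergodic, so the queue has a stationary version with finite busy periods. We let $N_{\mathrm M}$ be the number of customers present at time $0$, including the one in service.

### 2.2. The Batch Queue

Let $\Gamma(t)$ be a compound Poisson process with rate $\lambda$ and jumps distributed as $X_{\mathrm P}+X_{\mathrm S}$. Then $V_{\mathrm U}\overset{\mathrm d}=\sup_{t\ge0}(\Gamma(t)-t)$. By Lundberg's inequality and the Cramér–Lundberg approximation [8, Ch. XIII], there is $c_0>0$ such that
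$$
c_0e^{-\gamma x}\le\mathbb P(V_{\mathrm U}>x)\le e^{-\gamma x},\qquad x\ge0. \tag{3}
$$
More than $kj$ customers are present exactly when the work found by the $j$th most recent batch is still unfinished. Hence $\mathbb P(N_{\mathrm U}>kj)=\mathbb P(V_{\mathrm U}>T_j)$, where $T_j$ is an independent Erlang$(j,\lambda)$ variable. By (3),
$$
\mathbb P(N_{\mathrm U}\ge n)\asymp z_{\mathrm U}^{-n},\qquad z_{\mathrm U}:=(1+\gamma/\lambda)^{1/k}=M(\gamma)^{1/k}, \tag{4}
$$
where $\asymp$ means that the ratio is bounded away from $0$ and $\infty$.

## 3. Two-Window Principles

We first express a long queue through the work in one window and the number of arrivals in the next. We then compute the joint transform of these two quantities and derive tail bounds from it.

### 3.1. Sample-Path Reduction

The *age* of a customer is minus its arrival time, so future customers have negative ages. For a set $I$ of ages, let $A(I)$ be the total service time and $C(I)$ the number of the customers with age in $I$.

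**Lemma 1.** *Let $n\ge1$. Almost surely, the following hold.*

*(i) If $A((w,w+s])>s+w$ and $C((0,w])\ge n$ for some $s,w\ge0$, then $N_{\mathrm M}\ge n$.*

*(ii) If $N_{\mathrm M}\ge n$, then for some integers $s\ge1$ and $w\ge0$ the event*
$$
\mathcal E_{s,w}=\{A((w,w+s])>s+w-1,\ \ C((0,w+1])\ge n\}
$$
*occurs.*

**Proof.** In (i), the work with ages in $(w,w+s]$ cannot be finished by time $0$. All customers with ages in $(0,w]$ wait behind it.

In (ii), let $w_0$ be the age of the oldest customer present, and let $t_0\ge w_0$ be the age of the current busy period. That customer has not left, so $A([w_0,t_0])>t_0$. Also $C((0,w_0])\ge n$. Take $w=\lceil w_0\rceil-1$ and $s=\lceil t_0\rceil-w$. ∎

### 3.2. The Joint Transform

For $\theta>0$ with $M(\theta)<\infty$ and for $z\ge1$, the exponential formula for Poisson processes [9] gives
$$
\Lambda_{s,w}(\theta,z):=\log\mathbb E\Big[e^{\theta(A((w,w+s])-s-w)}z^{C((0,w])}\Big]
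=\lambda\int_{\mathbb R}\mathbb E\big[e^{\theta W(t)}z^{D(t)}-1\big]\,\mathrm dt-\theta(s+w). \tag{5}
$$
Here $(W(t),D(t))$ is the contribution to the work and the count from a message whose primary has age $t$. Define
$$
\begin{aligned}
\psi_1(\theta)&=\lambda(M(\theta)-1)-\theta,\\
\psi_2(\theta,z)&=\lambda(z^k-1)-\theta,\\
\psi_3(\theta,z)&=\lambda\big(z+a(\theta)z^{k-1}+b(\theta)-3\big)-2\theta .
\end{aligned} \tag{6}
$$
The function $\psi_1$ is strictly convex, with zeros $0$ and $\gamma$.

*A common constant delay.* Suppose that all secondaries have delay $y\le s\wedge w$. The nonzero contributions are then as follows.

| Age $t$ | $(0,y]$ | $(y,w]$ | $(w,w+y]$ | $(w+y,w+s]$ | $(w+s,w+s+y]$ |
|---|---|---|---|---|---|
| $(W,D)$ | $(0,1)$ | $(0,k)$ | $(X_{\mathrm P},k-1)$ | $(X_{\mathrm P}+X_{\mathrm S},0)$ | $(X_{\mathrm S},0)$ |

Consequently,
$$
\Lambda_{s,w}=(s-y)\psi_1+(w-y)\psi_2+y\psi_3. \tag{7}
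$$

*General delays for $k=2$.* Put
$$
p=\mathbb E\big[(e^{\theta X_{\mathrm P}}-1)(e^{\theta X_{\mathrm S}}-1)\big],\qquad q=(z-1)^2,\qquad r=(a(\theta)-1)(z-1).
$$
All three are nonnegative. In (5), write the factor due to each customer as one plus a remainder, and expand the product. Given $Y=y$, the integral equals
$$
s(a+b-2)+2w(z-1)+p(s-y)^++q(w-y)^++r\big[(s+w-y)^+-(s-y)^+-(w-y)^+\big].
$$
The last three terms come from pairs lying in the work window, in the count window, and across the two. With $m(t)=\mathbb E[Y\wedge t]$, we obtain
$$
\Lambda_{s,w}=s\psi_1+w\psi_2+\lambda\big[(r-p)m(s)+(r-q)m(w)-r\,m(s+w)\big]. \tag{8}
$$
For a constant delay $y$, the bracket in (8) is linear in $y$ on $[0,s\wedge w]$. Beyond that interval its slope is one of $-p$, $-q$, $-r$ and $0$, so it is nonincreasing. Averaging over $Y$ and using (7), we find that every delay law satisfies
$$
\Lambda_{s,w}\le\max_{0\le y\le s\wedge w}\big[(s-y)\psi_1+(w-y)\psi_2+y\psi_3\big]\qquad(k=2). \tag{9}
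$$

For general $k$, a similar bound holds if all the work is attributed to the primary.

**Lemma 2.** *Let $\bar\psi_3(\theta,z)=\lambda(z+M(\theta)z^{k-1}-2)-2\theta$. For every $k\ge2$ and every delay law,*
$$
\Lambda_{s,w}\le\max_{0\le y\le s\wedge w}\big[(s-y)\psi_1+(w-y)\psi_2+y\bar\psi_3\big]. \tag{10}
$$

**Proof.** See Appendix A. ∎

### 3.3. From Transforms to Tail Bounds

Enlarging the count window from $(0,w]$ to $(0,w+1]$ affects the integrand in (5) only on a set of measure at most $k$, given the delays. On that set the integrand is at most $M(\theta)z^k$. Markov's inequality therefore gives
$$
\mathbb P(\mathcal E_{s,w})\le \exp\big(\theta+\lambda kM(\theta)z^k\big)\,e^{\Lambda_{s,w}(\theta,z)}z^{-n}. \tag{11}
$$
Taking $w=0$ and $\theta=\gamma/2$ in (10) shows that every interval $I$ of length $l$ satisfies
$$
\mathbb P(A(I)\ge l-x)\le e^{\gamma x/2}e^{l\psi_1(\gamma/2)},\qquad\text{where }\psi_1(\gamma/2)<0. \tag{12}
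$$

**Lemma 3.** *Let $0<\theta\le\gamma$ and $z>1$ satisfy $\psi_2\le0$. Suppose either that $\bar\psi_3\le0$, or that $k=2$ and $\psi_3\le0$. Then there is $K<\infty$ such that $\sup_Y\mathbb P(N_{\mathrm M}\ge n)\le Kn^2z^{-n}$ for all $n\ge1$.*

**Proof.** By (9) or (10), $\Lambda_{s,w}\le0$ for all $s$ and $w$. Apply the union bound to Lemma 1(ii). For a constant $c$, there are $O(n^2)$ terms with $s+w\le cn$, and each is $O(z^{-n})$ by (11). By (12), the other terms sum to at most
$$
\sum_{l>cn}l\,e^{\gamma/2}e^{l\psi_1(\gamma/2)}.
$$
This is $O(z^{-n})$ when $c$ is large. No constant depends on the delay law. ∎

For the converse, define
$$
z_*=\max\{z\ge1:\ \psi_2(\theta,z)\le0\text{ and }\psi_3(\theta,z)\le0\text{ for some }\theta\in[0,\gamma]\}. \tag{13}
$$
For $k=2$ this agrees with (2). The maximum is attained by compactness. At $(\theta,z)=(\gamma/2,1)$ all three functions in (6) are strictly negative, because $a+b-2\le M-1$. Hence $z_*>1$, and any maximizing $\theta_*$ is positive.

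**Lemma 4.** *There are $y_*\ge0$ and $K<\infty$ such that, if all secondaries have the constant delay $y_*n$, then $\mathbb P(N_{\mathrm M}\ge n)\ge z_*^{-n}e^{-K\sqrt n}$ for all large $n$.*

**Proof.** Put $z=e^\phi$. The functions $\psi_i$ are smooth and convex in $(\theta,\phi)$, and $(\theta_*,\log z_*)$ maximizes $\phi$ subject to $\psi_1,\psi_2,\psi_3\le0$. We have just exhibited a strictly feasible point. The Kuhn–Tucker theorem [10, §28] thus gives $\alpha_1,\alpha_2,\alpha_3\ge0$ such that, at the maximizer,
$$
\sum_i\alpha_i\psi_i=0,\qquad\sum_i\alpha_i\nabla_{(\theta,\phi)}\psi_i=(0,1).
$$
Choose
$$
y_*=\alpha_3,\qquad s=(\alpha_1+\alpha_3)n,\qquad w=(\alpha_2+\alpha_3)n,
$$
and write $A=A((w,w+s])$ and $C=C((0,w])$. By (7), which holds wherever the transforms are finite, $(A-s-w,C)$ has cumulant generating function $n\sum_i\alpha_i\psi_i$. Therefore
$$
\mathrm d\widetilde{\mathbb P}=e^{\theta_*(A-s-w)}z_*^{C}\,\mathrm d\mathbb P
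$$
is a probability measure.

Under $\widetilde{\mathbb P}$, the vector $(A,C)$ has mean $(s+w,n)$. It is distributed as a sum of $n$ i.i.d. compound Poisson vectors with nonnegative jumps and finite second moments. Both means are positive, so both variances are positive, and the covariance is nonnegative. By the central limit theorem, the event
$$
\{0<A-s-w\le\sqrt n,\ \ 0<C-n\le\sqrt n\}
$$
has $\widetilde{\mathbb P}$-probability tending to a positive limit. On this event, $N_{\mathrm M}\ge n$ by Lemma 1(i), and $\mathrm d\mathbb P/\mathrm d\widetilde{\mathbb P}\ge z_*^{-n}e^{-(\theta_*+\log z_*)\sqrt n}$. ∎

## 4. Queue-Length and Loss Bounds

We take $k=2$ in this section, except in Section 4.6.

### 4.1. A Counterexample at Level Three

The batch bound can fail already for short queues. Let $X_{\mathrm P}=1$, $X_{\mathrm S}=0$ and $Y=1/2$. Suppose that exactly two primaries have ages in $(0,2)$, namely $t$ and $t-d$ with $0<d<t$. Older messages can only increase the queue length, so we ignore them. At least three customers are present in each of two cases.

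- If $d<1/2<t<2$, both secondaries queue behind the second primary. For $t<1$, both primaries and the first secondary are present. For $t\ge1$, the second primary and both secondaries are present.
- If $1/2<d<t<1$, both primaries and the first secondary are present.

These regions have areas $3/4$ and $1/8$. In the batch queue, $N_{\mathrm U}\ge3$ means that an $\mathrm{M/D/1}$ queue holds at least two jobs. For $\lambda=1/10$ we obtain
$$
\mathbb P(N_{\mathrm M}\ge3)\ge\tfrac78\lambda^2e^{-2\lambda}>0.0071,\qquad
\mathbb P(N_{\mathrm U}\ge3)=1-(1-\lambda)e^\lambda<0.0054 .
$$

### 4.2. The Worst-Case Decay Rate

The constraint $\psi_2\le0$ gives $z_*\le z_{\mathrm U}$, and it admits $z=z_{\mathrm U}$ only when $\theta=\gamma$. Thus $z_*=z_{\mathrm U}$ exactly when the constant
$$
G:=\psi_3(\gamma,z_{\mathrm U})=\lambda\big(z_{\mathrm U}+a(\gamma)z_{\mathrm U}+b(\gamma)-2z_{\mathrm U}^2-1\big) \tag{14}
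$$
is nonpositive. Together with Lemmas 3 and 4 and relation (4), this proves the following theorem.

**Theorem 5.** *Consider the $\mathrm{M^T/G/1}$ queue under Assumption 1, and let $z_*$ be given by (2). There is $K<\infty$ such that, for all large $n$,*
$$
z_*^{-n}e^{-K\sqrt n}\le\sup_Y\mathbb P(N_{\mathrm M}\ge n)\le Kn^2z_*^{-n}.
$$
*The lower bound is achieved by a constant delay proportional to $n$. If $G\le0$, then $z_*=z_{\mathrm U}$. If $G>0$, then $z_*<z_{\mathrm U}$, and the ratio $\sup_Y\mathbb P(N_{\mathrm M}\ge n)/\mathbb P(N_{\mathrm U}\ge n)$ grows exponentially in $n$.*

### 4.3. Fixed Triggering Delays

In Theorem 5 the delay is chosen after the level. The failure persists if the delay law is chosen first, and its size is then governed by the mean delay.

**Theorem 6.** *Consider the $\mathrm{M^T/G/1}$ queue under Assumption 1. There is $K<\infty$, depending only on $\lambda$ and the service law, such that every delay law with mean $\mu<\infty$ satisfies*
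$$
\frac{e^{G\mu}}{K(1+\mu)}\le\liminf_{n\to\infty}\frac{\mathbb P(N_{\mathrm M}\ge n)}{\mathbb P(N_{\mathrm U}\ge n)}\le\limsup_{n\to\infty}\frac{\mathbb P(N_{\mathrm M}\ge n)}{\mathbb P(N_{\mathrm U}\ge n)}\le Ke^{G\mu}.
$$

**Proof.** See Appendix B. ∎

By [1], the workload converges in distribution to the lower bound in (1) as the delays diverge in probability. When $G>0$, the far tail of the queue length moves the other way and exceeds the batch tail by an unbounded factor. This applies to deterministic, exponential and log-normal delays alike.

### 4.4. Finite Buffers

Now suppose that a customer who finds $B$ customers present is lost. Simultaneous arrivals are offered one at a time. Since there is no feedback, a secondary is sent even if its primary was lost. Let $\ell_B(Y)$ be the long-run fraction of customers lost. Let $B_*(\varepsilon)$ be the least $B$ with $\sup_Y\ell_B(Y)\le\varepsilon$, and let $B_{\mathrm U}(\varepsilon)$ be the least $B$ with $\ell_B(0)\le\varepsilon$.

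**Corollary 7.** *For $k=2$ and under Assumption 1,*
$$
\lim_{B\to\infty}\frac1B\log\sup_Y\ell_B(Y)=-\log z_*,\qquad\lim_{B\to\infty}\frac1B\log\ell_B(0)=-\log z_{\mathrm U}.
$$
*Consequently, $B_*(\varepsilon)/B_{\mathrm U}(\varepsilon)\to\log z_{\mathrm U}/\log z_*$ as $\varepsilon\downarrow0$.*

**Proof.** See Appendix C. ∎

### 4.5. When Is the Batch Rate Safe?

The sign of $G$ can often be read from the relative sizes of the two customers.

**Corollary 8.** *Let $k=2$, and let Assumption 1 hold.*

*(i) If $X_{\mathrm P}$ and $X_{\mathrm S}$ are independent and $X_{\mathrm P}\ge_{\mathrm{st}}(2+\sqrt5)X_{\mathrm S}$, then $G>0$. No smaller constant has this property at all loads.*

*(ii) If $X_{\mathrm P}=X_{\mathrm S}$, or if the two are independent and $X_{\mathrm P}\le_{\mathrm{st}}X_{\mathrm S}$, then $G<0$.*

**Proof.** Write $z=z_{\mathrm U}$, $a=a(\gamma)$ and $b=b(\gamma)$.

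(i) Independence gives $ab=z^2$, so $a=z^{1+\delta}$ and $b=z^{1-\delta}$ for some $\delta\le1$. Jensen's inequality gives $a\ge b^{2+\sqrt5}$, that is, $\delta\ge(\sqrt5-1)/2$. By Bernoulli's inequality, $a-1>(1+\delta)(z-1)$ and $z-b\ge\delta(z-1)$. Hence
$$
G/\lambda=(a-1)(z-b)-(z-1)^2>(\delta^2+\delta-1)(z-1)^2\ge0.
$$
For sharpness, take $X_{\mathrm P}=c$ and $X_{\mathrm S}=1$, and let $\rho\uparrow1$. Then $\gamma\downarrow0$ and $G/(\lambda\gamma^2)\to(c^2-4c-1)/4$. This limit is negative for $0\le c<2+\sqrt5$.

(ii) In both cases $a\le b$ and $ab\le z^2$, so $1\le a\le z$. The convex function $x\mapsto xz+z^2/x$ equals $z+z^2$ at $x=1$ and at $x=z$. Thus $az+b\le z+z^2$, and (14) gives $G\le-\lambda(z-1)^2$. ∎

Exact repetitions, which are the case simulated in [1], therefore have $z_*=z_{\mathrm U}$. A large packet followed by a much smaller one of independent size does not.

### 4.6. The Largest Possible Error

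We now let the load and the service law vary, and we allow $k\ge2$ customers per message. Define
$$
\kappa=\liminf_{n\to\infty}\Big(-\frac1n\log\sup_Y\mathbb P(N_{\mathrm M}\ge n)\Big),\qquad R_k=\sup\frac{\log z_{\mathrm U}}{\kappa}.
$$
The last supremum is over all arrival rates and service laws satisfying Assumption 1. By Corollary 7, $R_2$ is the best universal asymptotic safety factor for a packet buffer dimensioned with the batch model.

For $u>1$, put
$$
\zeta_k(u)=\max\Big\{z\ge1:\ \max\Big(z^k,\frac{z+u^tz^{k-1}}2\Big)\le1+t(u-1)\ \text{ for some }t\in[0,1]\Big\}. \tag{15}
$$

**Theorem 9.** *For every $k\ge2$,*
$$
R_k=\sup_{u>1}\frac{\log u}{k\log\zeta_k(u)}.
$$
*Moreover, $1.3<R_2\le4/3$ and $2-2/k\le R_k\le2$.*

**Proof.** Given $u>1$, take $X_{\mathrm P}=1$, $X_{\mathrm S}=0$ and $\lambda=(\log u)/(u-1)$. Then $\gamma=\log u$ and $z_{\mathrm U}=u^{1/k}$. With $\theta=t\gamma$, the constraints in (13) become those in (15), so $z_*=\zeta_k(u)>1$. Lemma 4 gives $\kappa\le\log\zeta_k(u)$, which proves that $R_k$ is at least the stated supremum.

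Conversely, take any admissible arrival rate and service law, and put $u=M(\gamma)=z_{\mathrm U}^k$. For $\theta=t\gamma$ with $t\in[0,1]$, we have $\theta/\lambda=t(u-1)$, and $M(\theta)\le u^t$ by Jensen's inequality. A maximizer in (15) therefore has $t>0$ and satisfies $\psi_2\le0$ and $\bar\psi_3\le0$. Lemma 3 gives $\kappa\ge\log\zeta_k(u)$, which proves the reverse inequality.

The explicit bounds are derived in Appendix D. ∎

**Remark 1.** The value of $R_k$ is unchanged if all service times must be positive. Give each secondary in the extremal example a small size $\epsilon>0$. This increases $\psi_1$ and $\psi_3$ for $\theta\ge0$, so it does not increase $z_*$. The value $z_{\mathrm U}$ is continuous at $\epsilon=0$, so Lemma 4 gives the same supremum.

## 5. Numerical Results

Table 2 evaluates (2), (4) and (14) for $k=2$. Time is scaled so that $\mathbb E[X_{\mathrm P}+X_{\mathrm S}]=1$. The entries are rounded values of the formulas, not simulation estimates. The last column is the limiting buffer ratio of Corollary 7.

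**Table 2.** Batch and worst-case decay parameters.

| Service times | $\rho$ | $G$ | $z_{\mathrm U}$ | $z_*$ | $\log z_{\mathrm U}/\log z_*$ |
|---|---|---|---|---|---|
| Constant, ratio $1:0$ | 0.5 | 0.716 | 1.874 | 1.619 | 1.30 |
| Constant, ratio $1:0$ | 0.8 | 0.057 | 1.240 | 1.212 | 1.12 |
| Constant, ratio $1500:64$ | 0.5 | 0.578 | 1.874 | 1.652 | 1.25 |
| Independent exponential, means in ratio $9:2$ | 22/45 | 0.061 | 1.500 | 1.468 | 1.06 |
| Constant, ratio $1:1$ | 0.5 | −0.382 | 1.874 | 1.874 | 1 |

The third row describes a 1500-byte frame followed by a 64-byte frame on a half-loaded link. As the loss target tends to zero, protection against all delay laws requires about 25% more buffer slots than the batch model predicts. The first row appears to be close to the worst case for two packets: numerical evaluation of Theorem 9 suggests $R_2\approx1.3045$.

## 6. Conclusion

The batch queue is the worst case for the workload, the system times and the mean queue length of the $\mathrm{M^T/G/1}$ queue, but it need not be the worst case for the queue-length tail. Under Cramér's condition, we determined the worst-case decay rate, the exact condition under which it differs from the batch rate, and the supremum of the ratio between the two.

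For dimensioning at vanishing loss targets, the sign of $G$ tells whether the batch model gives the right packet buffer to leading order. If it does not, formula (2) supplies the correction without any knowledge of the delay law.

Three questions remain open. We have not determined the subexponential factor in Theorem 5, or whether the factor $1+\mu$ in Theorem 6 is needed. For $k\ge3$, we have not determined the worst-case rate of each individual service law.

## Appendix A. Proof of Lemma 2

Expression (5) is linear in the delay law, so we may fix the delays. Put $H(t)=\mathbb E e^{\theta W(t)}-1$. Then $0\le H\le M-1$, and $H(t)=0$ for $t\le w$. With $X=X_{\mathrm P}+X_{\mathrm S}$, convexity gives $e^{\theta W}-1\le(W/X)(e^{\theta X}-1)$ on $\{X>0\}$. Since $\int W(t)\,\mathrm dt=sX$, it follows that $\int H\le s(M-1)$.

Let $h(t)\in[0,1]$ be the fraction of the $k-1$ secondaries with ages in $(0,w]$ when the primary has age $t$. Then $\int h=w$, and $h(t)=0$ for $t\le0$. With $Z=z^{k-1}-1$, convexity gives $z^{(k-1)h}\le1+hZ$. The integrand in (5) thus vanishes for $t\le0$ and is at most
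$$
z-1+zZh\quad\text{for }0<t\le w,\qquad H+Zh+ZHh\quad\text{for }t>w.
$$
Put $v=\int_w^\infty h$ and $y=(M-1)^{-1}\int Hh$. Then $y\le v\le w$ and $y\le s$. The integral in (5) is at most
$$
\begin{aligned}
&w(z-1)+zZ(w-v)+s(M-1)+Zv+yZ(M-1)\\
&\qquad=s(M-1)+w(z^k-1)-vZ(z-1)+yZ(M-1)\\
&\qquad\le s(M-1)+w(z^k-1)+yZ(M-z).
\end{aligned}
$$
Since $\lambda Z(M-z)=\bar\psi_3-\psi_1-\psi_2$, this proves (10). ∎

## Appendix B. Proof of Theorem 6

Pairs lying entirely in one window behave like batches. The effect of the delay comes from pairs that straddle one of the three window boundaries, and we separate the two groups. Write $z=z_{\mathrm U}$. The letter $K$ denotes constants that depend only on $\lambda$ and the service law. By (4), it suffices to bound $z^n\mathbb P(N_{\mathrm M}\ge n)$.

The mean number of pairs lying entirely in a window of length $t$ is $\lambda\bar m(t)$, where $\bar m(t)=t-m(t)$. The mean number of pairs straddling a given point is $\lambda\mu$, and $m(t)\uparrow\mu$ as $t\to\infty$.

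Let $(A_\mu,C_\mu)$ be the sum of three independent compound Poisson vectors. Each has a Poisson$(\lambda\mu)$ number of terms, distributed as $(0,1)$, $(X_{\mathrm P},1)$ and $(X_{\mathrm S},0)$, respectively. By (6) and (14),
$$
\mathbb E\big[e^{\gamma(A_\mu-2\mu)}z^{C_\mu}\big]=e^{G\mu}. \tag{16}
$$

**Lower bound.** Tilt the law of $(A_\mu,C_\mu)$ by the normalized integrand of (16). Both variances are then at most $K\mu$. By Chebyshev's inequality, at most $K(1+\mu)$ cells of the form $[v,v+1)\times\{\nu\}$, with $v,\nu\in\mathbb Z$, carry half of the tilted mass of $(A_\mu-2\mu,C_\mu)$. Choosing the heaviest cell and undoing the tilt, we find $v$ and $\nu$ such that
$$
\pi:=\mathbb P(A_\mu\ge2\mu+v,\ C_\mu\ge\nu)\ge\frac{e^{G\mu}e^{-\gamma v}z^{-\nu}}{K(1+\mu)}. \tag{17}
$$
These integers do not depend on $n$. For large $n$, put $j=\lceil(n-\nu)/2\rceil$.

We now choose the two windows by stopping rules. We use the strong Markov property of Poisson processes [11]: if the process is inspected on a growing family of sets up to a stopping time, then, given what has been seen, it is Poisson with its original intensity on the uninspected set.

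First inspect the pairs lying entirely in $(0,t]$ as $t$ grows. Stop at the first $t=w$ at which there are $j$ of them. Then $T_j:=\bar m(w)$ is Erlang$(j,\lambda)$.

Next inspect the pairs lying entirely in $(w,w+t]$. Their work can be written as $\Gamma(\bar m(t))$, with $\Gamma$ as in Section 2.2 and independent of $T_j$. Stop at the first $t=s$ at which
$$
\Gamma(\bar m(t))-\bar m(t)>T_j-v,
$$
and put $s=\infty$ if there is none. Since $\mathbb P(T_j<x)$ decays superexponentially in $j$ for fixed $x$, (3) gives
$$
\mathbb P(s<\infty)=\mathbb P(V_{\mathrm U}>T_j-v)\ge(c_0-o(1))\,e^{\gamma v}z^{-2j}. \tag{18}
$$

On $\{s<\infty\}$, consider three classes of uninspected pairs.

1. The primary has age in $(0,w]$, and the secondary has not arrived.
2. The primary has age in $(w,w+s]$, and the secondary has age in $(0,w]$.
3. The primary is older than $w+s$, and the secondary has age in $(w,w+s]$.

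Conditionally, their numbers are independent Poisson variables with means
$$
\lambda m(w),\qquad\lambda\big(m(s)+m(w)-m(s+w)\big),\qquad\lambda m(s).
$$
All three means tend to $\lambda\mu$ as $s\wedge w\to\infty$. The joint contribution of these classes to the work and the count therefore converges in total variation to $(A_\mu,C_\mu)$.

Hence there is $t_0>0$, independent of $n$, with the following property. On $\{t_0\le s<\infty,\ w\ge t_0\}$, the three classes bring work at least $2\mu+v$ and count at least $\nu$ with conditional probability at least $\pi/2$. When they do,
$$
A((w,w+s])>\bar m(s)+\bar m(w)+2\mu\ge s+w,\qquad C((0,w])\ge2j+\nu\ge n.
$$
Lemma 1(i) now yields
$$
\mathbb P(N_{\mathrm M}\ge n)\ge\frac\pi2\big[\mathbb P(s<\infty)-\mathbb P(w<t_0)-\mathbb P(s<t_0)\big].
$$
Here $\mathbb P(w<t_0)\le\mathbb P(T_j<t_0)=o(z^{-2j})$. For any $\theta>\gamma$ with $M(\theta)<\infty$,
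$$
\mathbb P(s<t_0)\le\mathbb P(\Gamma(t_0)>T_j-v)\le\mathbb E\big[e^{\theta(\Gamma(t_0)+v)}\big](1+\theta/\lambda)^{-j}=o(z^{-2j}).
$$
Combining (17), (18) and $2j\le n-\nu+1$ gives
$$
\liminf_{n\to\infty}z^n\,\mathbb P(N_{\mathrm M}\ge n)\ge\frac{e^{G\mu}}{K(1+\mu)}.
$$

**Upper bound.** Let $\Pi$ be a Poisson process of rate $\lambda$. We first show that, for all real $x$,
$$
\sum_{i\ge0}\mathbb P(\Gamma(i)-i>x)\le Ke^{-\gamma x},\qquad\sum_{l\ge0}e^{-\gamma l}\,\mathbb P(2\Pi(l)\ge x)\le Kz^{-x}. \tag{19}
$$
Change measure by the mean-one martingales $e^{\gamma(\Gamma(i)-i)}$ and $e^{-\gamma l}z^{2\Pi(l)}$, respectively. The two sums become
$$
\widetilde{\mathbb E}\sum_ie^{-\gamma(\Gamma(i)-i)}\mathbf 1_{\{\Gamma(i)-i>x\}}\qquad\text{and}\qquad\widetilde{\mathbb E}\sum_lz^{-2\Pi(l)}\mathbf 1_{\{2\Pi(l)\ge x\}}.
$$
Both tilted random walks have positive drift and are transient. Their expected numbers of visits to a unit interval are therefore bounded uniformly in the interval. Summing over the unit intervals above $x$ proves (19).

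By Lemma 1(ii), $\mathbb P(N_{\mathrm M}\ge n)\le\sum_{s,w}\mathbb P(\mathcal E_{s,w})$. Put $d=\lfloor\mu\rfloor-1$, and choose $t_1$ with $m(t_1)\ge d$.

*Short windows.* Choose $\theta'>\gamma$ with $M(\theta')<\infty$, and then $z'>z$ with $\psi_2(\theta',z')<0$. By (8), $\Lambda_{s,w}-s\psi_1-w\psi_2$ is bounded in $(s,w)$ for fixed arguments. Apply (11) at $(\theta',z')$ to the terms with $s<t_1$, and at $(\gamma/2,z')$ to the terms with $w<t_1$. In each case the sum over the other index is a convergent geometric series. These terms contribute $O((z')^{-n})=o(z^{-n})$.

*Long windows.* Let $s,w\ge t_1$, and put $i=s-d$ and $l=w-d$. These are nonnegative integers with
$$
\bar m(s)\le i,\qquad\bar m(w)\le l,\qquad s+w-1\ge i+l+2\mu-5.
$$
The pairs with a customer of age in $(w,w+1]$ have mean number at most $2\lambda$. Each contributes at most $(X_{\mathrm P}+X_{\mathrm S},2)$ to the work and the count in $\mathcal E_{s,w}$. Every other contributing pair belongs to exactly one of the following classes.

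| Class | Mean number at most | Contribution at most |
|---|---|---|
| Both ages in $(w+1,w+s]$ | $\lambda i$ | $(X_{\mathrm P}+X_{\mathrm S},0)$ |
| Both ages in $(0,w]$ | $\lambda l$ | $(0,2)$ |
| Straddles $w$ | $\lambda\mu$ | $(X_{\mathrm P},1)$ |
| Straddles $0$ but not $w$ | $\lambda\mu$ | $(0,1)$ |
| Straddles $w+s$ but not $w$ | $\lambda\mu$ | $(X_{\mathrm S},0)$ |

The classes are disjoint and are defined without reference to service times. They thus form independent Poisson processes with the original service law.

Let $(\hat A,\hat C)$ be $(A_\mu,C_\mu)$ plus an independent sum of Poisson$(2\lambda)$ many terms $(X_{\mathrm P}+X_{\mathrm S},2)$. With $\Gamma$, $\Pi$ and $(\hat A,\hat C)$ independent, we obtain
$$
\mathbb P(\mathcal E_{s,w})\le\mathbb P\big(\Gamma(i)-i>l+2\mu-5-\hat A,\ \ 2\Pi(l)\ge n-\hat C\big).
$$
Condition on $(\hat A,\hat C)$, and use (19) to sum first over $i$ and then over $l$. By (16),
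$$
\sum_{s,w\ge t_1}\mathbb P(\mathcal E_{s,w})\le Kz^{-n}\,\mathbb E\big[e^{\gamma(\hat A-2\mu)}z^{\hat C}\big]=Ke^{2\lambda(z^4-1)}e^{G\mu}z^{-n}.
$$
Hence $\limsup_nz^n\mathbb P(N_{\mathrm M}\ge n)\le Ke^{G\mu}$. ∎

## Appendix C. Proof of Corollary 7

Feed the finite and infinite queues with the same input. The finite queue never has more work, so each accepted customer leaves it no later than it leaves the infinite queue. In particular, the finite queue is empty whenever the infinite one is, which defines its stationary version. We compare loss and queue length uniformly in the delay law.

**Upper bound.** Let $\Xi$ be the number of arrivals during the time interval $(0,1]$. A loss in this interval requires $N_{\mathrm M}+\Xi>B$. For $0<\delta<1$, therefore,
$$
2\lambda\ell_B(Y)\le\delta B\,\mathbb P\big(N_{\mathrm M}>(1-\delta)B\big)+\mathbb E\big[\Xi\,\mathbf 1_{\{\Xi>\delta B\}}\big].
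$$
The variable $\Xi$ is a sum of two possibly dependent Poisson$(\lambda)$ variables. By the Cauchy–Schwarz inequality, $\mathbb E e^{x\Xi}\le\exp(\lambda(e^{2x}-1))$ for every $x>0$. The last term thus decays superexponentially in $B$, uniformly in the delay law.

**Lower bound.** Every busy period of the infinite queue in which the queue length exceeds $B$ contains a loss. The fraction of time covered by such periods of length at most $cB$ is at most $cB$ times their rate of occurrence. Let $L$ be the length of the busy period covering time $0$, with $L=0$ if there is none. Then
$$
2\lambda\ell_B(Y)\ge\frac{\mathbb P(N_{\mathrm M}>B)-\mathbb P(L>cB)}{cB}.
$$
Round the endpoints of this busy period outward to integers. The resulting interval contains $0$, has integer length $l\ge L$, and receives at least $l-2$ units of work. By (12),
$$
\mathbb P(L>cB)\le\sum_{l>cB}(l+1)e^{\gamma}e^{l\psi_1(\gamma/2)}.
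$$
For large $c$, this is $O(z_{\mathrm U}^{-2B})$ uniformly in the delay law.

Apply both bounds with Theorem 5 for the supremum over $Y$, and with (4) for $Y=0$. Letting $\delta\downarrow0$ gives the two limits. They imply $B_*(\varepsilon)\sim\log(1/\varepsilon)/\log z_*$ and $B_{\mathrm U}(\varepsilon)\sim\log(1/\varepsilon)/\log z_{\mathrm U}$. ∎

## Appendix D. The Explicit Bounds in Theorem 9

**The bound $R_k\le2$.** In (15), take $t=1/2$ and $z=u^{1/(2k)}$. Then $z^k=\sqrt u\le(1+u)/2$. Also $z+u^tz^{k-1}=z+u/z\le1+u$, because $1\le z\le u$. Hence $\zeta_k(u)\ge u^{1/(2k)}$.

**The bound $R_k\ge2-2/k$.** Let $u\approx4.92$ be the root greater than $1$ of $u\log u=2(u-1)$. Every feasible pair $(t,z)$ in (15) satisfies
$$
u^tz^{k-1}\le1+2t(u-1)=u\big(1+(t-\tfrac12)\log u\big)\le u^{t+1/2}.
$$
Hence $\zeta_k(u)^{k-1}\le\sqrt u$, which gives the bound.

**The bound $R_2\le4/3$.** We show that $z=u^{3/8}$ is feasible in (15).

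For $1<u\le4$, take $t=3/4$. The first constraint is Bernoulli's inequality. The second states that
$$
f(u):=u^{3/8}+u^{9/8}-2-\tfrac32(u-1)\le0.
$$
We have $f(1)=f'(1)=0$, and $f''(u)$ has the sign of $3u^{3/4}-5$. Thus $f$ is first concave and then convex. Since $f(4)=2^{3/4}+2^{9/4}-13/2<0$, it follows that $f\le0$ on $[1,4]$.

For $u\ge4$, take $t=5/8$. The constraints become
$$
\frac{u^{3/4}-1}{u-1}\le\frac58,\qquad\frac{u^{3/8}-1}{u-1}\le\frac14 .
$$
Both hold at $u=4$, and both left-hand sides decrease in $u$ by concavity.

**The bound $R_2>1.3$.** Take $X_{\mathrm P}=1$, $X_{\mathrm S}=0$ and $\lambda=1/2$. Since $e^{1.256}<1+2\cdot1.256$, we have $\gamma>1.256$, so $\log z_{\mathrm U}>0.628$. The constraint $\psi_3\le0$ reads $z+ze^\theta-4\theta\le2$. Minimizing its left-hand side over all real $\theta$ shows that
$$
z_*+4\log z_*\le4\log4-2<3.546 .
$$
Since $1.62+4\log1.62>3.549$, we get $z_*<1.62$. Therefore $R_2>0.628/\log1.62>1.3$. ∎
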